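# EXACT APPROXIMATION THRESHOLDS FOR PRICING AND RESOURCE ALLOCATION IN A CONGESTED NETWORK

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies an operator that routes and prices point-to-point traffic for customers who differ in the price $\alpha$ they attach to delay. Routes can be chosen freely, and an arc carrying traffic $x$ has delay $b+hx^r$, for a fixed integer $r\ge1$. For every fixed finite family of distributions of $\alpha$ with finite positive means, we determine exactly how well the minimum social cost can be approximated in polynomial time, unless P = NP. Without arc capacities, the threshold is the largest value of $\mathbb E[\alpha]/\mathbb E[\alpha^{1/(r+1)}]^{r+1}$ over mixtures of the family. With capacities, a point mass at the lowest possible value of $\alpha$ must be added to the family. One explicit convex program attains the threshold whenever it is finite, and every smaller factor is NP-hard. Applied to virtual values, the same formulas give the threshold for the operator's revenue loss. This last result assumes regular distributions, unrestricted path tariffs, and competing offers that are free of charge or, for bounded $\alpha$, free of delay. For exponential $\alpha$ and affine delays, the social cost threshold is $4/\pi$ without capacities and is infinite with them.

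**Keywords.** Pricing, resource allocation, congestion, value of time, convex programming, hardness of approximation.

**Mathematics Subject Classification.** 90B10, 90C26, 68Q17.

## 1. INTRODUCTION

Network pricing is commonly modeled as a game in which an operator announces tariffs and customers then choose among the offers [18]. Bouhtou, Erbs and Minoux [7] studied such a game for a telecommunications operator that also allocates bandwidth. Bouhtou and Erbs [6] let the customers' valuation of quality be continuously distributed, with one offer on each market. They obtained a convex problem under an elasticity condition that involves the distribution alone.

In that model, the quality of an offer does not depend on how much of it is sold. Scarcity is represented by hard capacities. As noted in [6], it can also be represented by congestion, which is the approach of Fortin *et al.* [15]. Tariffs then determine the qualities themselves, since an expensive route attracts little traffic and is therefore fast. Odlyzko's Paris Metro Pricing [22] rests on this effect, and Verhoef and Small [25] study it on roads.

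The underlying allocation problem is to minimize total delay when each customer's delay is weighted by that customer's value of time. It is the classical first-best problem of road pricing with heterogeneous users; see Dial [11] and Yang and Huang [26]. It is known to be nonconvex, and its optimality conditions can have several solutions; see Engelson and Lindberg [12] and Clark *et al.* [9]. The positive results of Cole *et al.* [10], Fleischer *et al.* [14] and Karakostas and Kolliopoulos [17] concern tolls that enforce a given target flow, such as the minimizer of unweighted delay. They do not compute the weighted optimum.

Hardness is known for related problems in which only some arcs can be tolled [16] or users are indivisible [5,19]. The closest result is that of Paccagnan and Gairing [23], who found the exact approximation threshold for atomic congestion games. Their problem becomes convex when traffic is divisible. For divisible traffic with prescribed distributions of the value of time, we know of no earlier determination of the best possible approximation factor.

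The purpose of this paper is to determine that factor. For delays $b+hx^r$ and a distribution $G$ of the value of time $\alpha$, put

$$\rho(G)=\frac{\mathbb E_G[\alpha]}{\big(\mathbb E_G[\alpha^{1/(r+1)}]\big)^{r+1}}.$$

Suppose that every market takes its distribution from a fixed finite family with finite positive means. We prove the following.

- Without capacities, the approximation threshold of the social cost is the maximum of $\rho(G)$ over mixtures of the family.
- With capacities, a point mass at the lowest point of the supports must be allowed in the mixtures. If that point is zero, every constant factor is NP-hard.
- Under the elasticity condition of [6], and against the two kinds of competitor described in Section 3.2, the same formulas applied to virtual values give the threshold for the revenue loss. Approximating the revenue itself is NP-hard within some constant factor.

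Thus, for a given $r$, the answer again depends on the distributions alone. With congestion and a choice of routes, however, every distribution other than a point mass gives a hard problem.

The upper bound comes from an exchange property of allocations, which holds on all arcs simultaneously. The lower bound starts from a partition system in the manner of Feige [13], as does [23]. To turn it into a network we use the labeling idea of Andrews and Zhang [2] and Chuzhoy *et al.* [8], with random labels as in Alon and Roichman [1]. The passage from cost to revenue uses the virtual values of Mussa and Rosen [20] and Myerson [21].

Section 2 describes the problem and Section 3 gives the models. Section 4 constructs the convex approximation, and Section 5 proves that its guarantee cannot be improved. Section 6 treats revenue. Section 7 evaluates the thresholds for the Weibull distribution.

## 2. THE PRICING AND RESOURCE ALLOCATION PROBLEM WITH CONGESTION

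The network is a directed graph with arc set $\mathcal A$. Each market $k\in\mathcal M$ has an origin, a destination and a continuum of customers. Any path from the origin to the destination may be used, and several markets may have the same endpoints. A customer with unit price of delay $\alpha$ perceives an offer with tariff $T$ and delay $D$ at the *apparent price* $T+\alpha D$.

We fix an integer $r\ge1$ and write $p=r+1$. Affine delays correspond to $r=1$, and the usual road traffic functions to $r=4$. We also fix a finite family $\mathcal F$ of probability distributions on $[0,\infty)$ with finite positive means. They need not be continuous. The lowest point of their supports is denoted by $\underline\alpha$.

An instance consists of the network, the markets and the following data. All finite numerical data are nonnegative rationals.

| Symbol | Meaning |
|---|---|
| $d_k$ | demand on market $k$ |
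| $F_k\in\mathcal F$ | distribution of $\alpha$ on market $k$ |
| $b_a+h_ax^r$ | delay of arc $a$ when it carries traffic $x$ |
| $\kappa_a$ | cost of carrying one unit on arc $a$ |
| $c_a$ | capacity of arc $a$, possibly infinite |

The problem is *uncapacitated* if all $c_a$ are infinite. We consider only feasible instances, which can be recognized by linear programming.

A direct arc can be reserved for one market. To do so, give the market a new origin and a new destination, and join them to the old ones by arcs of zero cost and delay. In particular, a competing offer with tariff $T_k^c$ and delay $D_k^c$ is a reserved arc with $\kappa_a=T_k^c$, $b_a=D_k^c$, $h_a=0$ and infinite capacity.

## 3. OPTIMIZATION MODELS

### 3.1. Model based on the social cost

Index the customers of market $k$ by $\xi\in(0,1)$, and let $\alpha_k(\xi)$ be the quantile function of $F_k$. An *allocation* $f$ assigns measurable fractions $f_{kP}(\xi)\ge0$ to the simple paths $P$ of market $k$, with $\sum_Pf_{kP}(\xi)=1$. For a function $g$ of $\alpha$, let

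$$f_a[g]=\sum_kd_k\sum_{P\ni a}\int_0^1g(\alpha_k(\xi))f_{kP}(\xi)\,d\xi .$$

The traffic on arc $a$ is $x_a=f_a[1]$, and the total value of time on it is $W_a=f_a[\alpha]$. The social cost problem is

$$(P_S)\qquad\min_f\ C(f)=\sum_a\big(\kappa_ax_a+b_aW_a+h_aW_ax_a^r\big)\quad\text{s.t.}\quad x_a\le c_a\quad\forall a .$$

If all $h_a$ vanish, this problem is linear in $f$.

Allocations form a convex, weak-* compact set, on which $f_a[g]$ is linear and continuous for integrable $g$. Any finite list of such loads therefore ranges over a compact convex set. In particular, the minima considered below are attained.

An allocation is *sorted* if, in each market, the paths in use serve consecutive intervals of customers in nonincreasing order of delay. The next fact is standard.

**Lemma 3.1.** *Every allocation can be sorted without changing the traffic or increasing the cost. For a sorted allocation, there are tariffs on the paths in use under which each customer's path has minimum apparent price among them. An arbitrary constant may be added to the tariffs of each market.*

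*Proof.* Keep the traffic of each path and give the faster paths to the customers with larger $\alpha$. The cost does not increase, by the rearrangement inequality.

Let $D_1\ge D_2\ge\cdots$ be the delays in market $k$, and let $\xi_i$ separate the customers of paths $i$ and $i+1$. Set

$$T_{i+1}-T_i=\alpha_k(\xi_i)(D_i-D_{i+1}).\tag{1}$$

Customers above $\xi_i$ weakly prefer path $i+1$ to path $i$, and those below have the opposite preference. Chaining these comparisons proves the claim. □

### 3.2. Model based on the revenue

Here each market has one competing offer. The operator chooses which paths to offer and sets a tariff on each. Tariffs may be any real numbers, and customers are not rationed.

An *outcome* consists of these tariffs and a feasible allocation in which almost every customer minimizes the apparent price, at the delays produced by that allocation. As usual in bilevel pricing, the operator may choose among outcomes. Its revenue $R$ is the sum of the tariffs collected, net of the unit costs on its own arcs.

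For this model, each $F\in\mathcal F$ is supported on an interval and has a density $\phi$ that is continuous and positive in its interior. We consider two settings, each with its own *virtual value* $\psi$.

- **Free competitor.** All $T_k^c$ are zero, and $\psi(\alpha)=\alpha-(1-F(\alpha))/\phi(\alpha)$.
- **Premium competitor.** All $D_k^c$ are zero, the supports are bounded, and $\psi(\alpha)=\alpha+F(\alpha)/\phi(\alpha)$.

We call $F$ *regular* if $\psi$ is nondecreasing. For differentiable $\phi$, this is the elasticity condition (8) of [6], imposed on the whole support. The two settings correspond to the two signs of the quality gap in that paper.

Let $F^\psi$ be the distribution of $\psi(\alpha)$ conditional on $\psi(\alpha)>0$, and let $\mathcal F^\psi=\{F^\psi:F\in\mathcal F\}$. To keep the input rational, the size of market $k$ is specified by the mass $d_k^+$ of its customers with positive virtual value. Put

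$$R^0=\sum_kd_k^+\big(T_k^c+D_k^c\,\mathbb E[\psi_k\mid\psi_k>0]\big).$$

Proposition 6.1 will show that $R^0$ is the optimal revenue of an ideal network with no delays, costs or capacities. Maximizing revenue is equivalent to minimizing the *revenue loss*:

$$(P_R)\qquad\min\ R^0-R\quad\text{over all outcomes.}$$

### 3.3. Approximation thresholds

A minimization problem has *threshold* $\rho^*\in[1,\infty]$ if both of the following hold.

1. For each fixed $\gamma>\rho^*$, a feasible solution within a factor $\gamma$ of the optimum can be found in polynomial time.
2. For each $\gamma$ with $1\le\gamma<\rho^*$, approximating the optimal value within a factor $\gamma$ is NP-hard.

A solution is described by the traffic of each market on each path it uses. Customers and tariffs are then assigned by sorting and by (1).

Define

$$\rho_{\rm u}(\mathcal F)=\sup\{\rho(G):G\in\operatorname{conv}\mathcal F\},\qquad
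\rho_{\rm c}(\mathcal F)=\sup\{\rho(G):G\in\operatorname{conv}(\mathcal F\cup\{\delta_{\underline\alpha}\})\}.$$

Here $\delta_{\underline\alpha}$ is a point mass, and only mixtures with positive mean are considered. Jensen's inequality gives $\rho(G)\ge1$, with equality only for point masses.

By compactness, $\rho_{\rm u}$ is finite and attained, and so is $\rho_{\rm c}$ when $\underline\alpha>0$. If $\underline\alpha=0$ then $\rho_{\rm c}=\infty$, because

$$\rho\big((1-\lambda)F+\lambda\delta_0\big)=(1-\lambda)^{-r}\rho(F).$$

## 4. A CONVEX APPROXIMATION OF THE SOCIAL COST MODEL

We treat both versions together. In the uncapacitated case, let $\rho=\rho_{\rm u}(\mathcal F)$ and $\sigma=\rho$. In the capacitated case, assume $\underline\alpha>0$, and let $\rho=\rho_{\rm c}(\mathcal F)$ and $\sigma=1$.

Let $G^*$ be a mixture that attains $\rho$. Choose the unit of money so that $\mathbb E_{G^*}[\alpha^{1/p}]=1$. We introduce the notation

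$$s=\alpha^{1/p},\qquad\omega=\omega(s)=\frac{s^p/\rho+r}{p},\qquad\underline s=\underline\alpha^{1/p},$$

$$S_a=f_a[s],\qquad\Omega_a=f_a[\omega]=\frac{W_a/\rho+rx_a}{p}.$$

Hölder's inequality and the arithmetic–geometric mean inequality give

$$S_a^p\le W_ax_a^r\le\rho\,\Omega_a^p.\tag{2}$$

Hence $J\le C\le U$, where $J$ and $U$ are the convex functions

$$J(f)=\sum_a\big(\kappa_ax_a+b_aW_a+h_aS_a^p\big),\qquad
U(f)=\sum_a\big(\kappa_ax_a+b_aW_a+\rho h_a\Omega_a^p\big).$$

The method is to minimize $U$. At a given allocation, the ratio $U/J$ can be much larger than $\rho$. We will show that the two minima nevertheless differ by a factor of at most $\rho$.

### 4.1. The exchange property

**Lemma 4.1.** *We have $\mathbb E_F[\omega-s]\le0$ for every $F\in\mathcal F$. In the capacitated case we also have $\omega(\underline s)\le\underline s$.*

*Proof.* Let $F$ be any of the distributions allowed in the mixtures, and put $G_t=(1-t)G^*+tF$. The function $\mathbb E_{G_t}[\alpha]-\rho(\mathbb E_{G_t}[s])^p$ is nonpositive on $[0,1]$ and vanishes at $0$. Its derivative at $0$ is therefore nonpositive:

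$$\mathbb E_F[\alpha]-\rho-\rho p\,(\mathbb E_F[s]-1)\le0 .$$

Division by $\rho p$ gives $\mathbb E_F[\omega-s]\le0$. The second claim is the case $F=\delta_{\underline\alpha}$. □

**Lemma 4.2.** *Given a finite nonempty set of nonnegative triples $(B,M,K)$, let*

$$g(s)=\min\,(Bs^p+Ms+K),\qquad\tilde g(s)=\min\,\big(Bs^p/\rho+M\omega(s)+K/\sigma\big),$$

*with both minima taken over this set. There is a number $t\ge0$ such that*

$$g(s)-\tilde g(s)\ge t\,(s-\omega(s))\tag{3}$$

*for all $s\ge0$ in the uncapacitated case, and for all $s\ge\underline s$ in the capacitated case.*

*Proof.* For a given $s$, let $(B,M,K)$ attain $g(s)$. Using the same triple in $\tilde g$ gives

$$g(s)-\tilde g(s)\ge M(s-\omega)+(1-1/\rho)Bs^p+(1-1/\sigma)K.\tag{4}$$

We need two bounds on $p(s-\omega)=ps-s^p/\rho-r$:

$$p(s-\omega)\le(1-1/\rho)s^p,\qquad p(s-\omega)\le r(\rho^{1/r}-1)\le r(\rho-1).\tag{5}$$

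The first follows from $s^p\ge ps-r$. The second follows by maximizing over $s$ and using $r\ge1$.

*Uncapacitated case.* Let $t$ be the minimum of $M+pB+pK/(r\rho)$ over all triples. Since $s^p/\rho\le p\omega$ and $1\le p\omega/r$, we have $\tilde g(s)\le t\omega$ for every $s$.

- If $\omega<s$, then (4) and (5) give $g-\tilde g\ge(s-\omega)\big(M+pB+pK/(r\rho)\big)\ge t(s-\omega)$.
- If $\omega\ge s$ and $M\le t$, then (4) gives $g-\tilde g\ge M(s-\omega)\ge t(s-\omega)$.
- If $\omega\ge s$ and $M>t$, then $g\ge ts$ and $\tilde g\le t\omega$, which gives (3).

*Capacitated case.* The function $\omega(s)-s$ is convex and tends to infinity. By Lemma 4.1, the set $\{s\ge\underline s:\omega(s)\le s\}$ is an interval $[\underline s,\bar s]$.

Let $t$ be the least value of $M+pB$ among the triples that attain $g$ somewhere on this interval. Suppose that it is given by $(B^*,M^*,K^*)$, which attains $g$ at $s^*\in[\underline s,\bar s]$.

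For $s\in[\underline s,\bar s]$, (4) and (5) give $g-\tilde g\ge(M+pB)(s-\omega)\ge t(s-\omega)$. For $s>\bar s$ and $M\le t$, (3) follows from (4) as before.

Finally, let $s>\bar s$ and $M>t$. The function $y\mapsto By^p+(M-t)y+K$ is increasing, so

$$g(s)-ts\ \ge\ g(s^*)-ts^*=K^*+B^*\big((s^*)^p-ps^*\big)\ \ge\ K^*-rB^*.$$

Using the starred triple in $\tilde g$, we also have

$$\tilde g(s)-t\omega\ \le\ K^*+B^*(s^p/\rho-p\omega)=K^*-rB^*.$$

These two inequalities give (3). □

**Proposition 4.1 (exchange property).** *For every allocation $f$ there is an allocation $f'$ such that, on every arc,*

$$W_a'\le\rho W_a,\qquad\Omega_a'\le S_a,\qquad x_a'\le\sigma x_a .$$

*Proof.* Let $Y$ be the compact convex set of vectors $(W'_a/\rho,\Omega'_a,x'_a/\sigma)_{a\in\mathcal A}$, as $f'$ ranges over all allocations. Let $y=(W_a,S_a,x_a)_{a\in\mathcal A}$.

If the claim fails, $y$ lies outside the closed convex set $Y+\mathbb R_+^{3|\mathcal A|}$. Strict separation gives a nonnegative vector $z=(B_a,M_a,K_a)_{a\in\mathcal A}$ such that

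$$z\cdot y<\min_{y'\in Y}z\cdot y'.$$

Sum these coefficients along each path of market $k$. The resulting triples define functions $g_k$ and $\tilde g_k$ as in Lemma 4.2. The minimum over $Y$ is obtained by optimizing separately for each customer, so it equals $\sum_kd_k\mathbb E_{F_k}[\tilde g_k(s)]$. Similarly, $z\cdot y\ge\sum_kd_k\mathbb E_{F_k}[g_k(s)]$.

Lemmas 4.1 and 4.2 give $\mathbb E_{F_k}[g_k-\tilde g_k]\ge t_k\,\mathbb E_{F_k}[s-\omega]\ge0$ for every $k$. This is a contradiction. □

**Theorem 4.1.** *If $\hat f$ minimizes the convex function $U$ over the feasible allocations, then*

$$C(\hat f)\le U(\hat f)\le\rho\min J\le\rho\min C,$$

*where the minima are over feasible allocations.*

*Proof.* Apply Proposition 4.1 to a feasible minimizer $f$ of $J$. The allocation $f'$ is feasible, since $\sigma=1$ when there are capacities. Comparing terms gives $U(f')\le\rho J(f)$. The other inequalities follow from (2). □

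**Remark 4.1.** For $r=1$, the capacitated guarantee also holds for delays $b_a+h_ax/(1-x/c_a)$ on $x<c_a$, which include the M/M/1 delay. Divide the congestion terms of $J$ and $U$ by $1-x_a/c_a$. They remain convex, and the comparison is unchanged because $x'_a\le x_a$.

### 4.2. Discretization and solution method

Divide each market into $N$ quantile intervals of equal mass, and replace $\alpha$ by its mean on each interval. We call the result the *sampled instance*. An allocation that is constant on these intervals has the same traffic and cost in both instances. Every allocation of the sampled instance can be averaged into one of this form.

**Lemma 4.3.** *For each $\varepsilon\in(0,1)$ there is an $N$, depending only on $\mathcal F$ and $\varepsilon$, such that sampling multiplies the optimal cost by at most $(1+\varepsilon)(1-\varepsilon)^{-r}$.*

*Proof.* Put $\theta=0$ if $\underline\alpha>0$, and $\theta=\varepsilon$ otherwise. In the latter case there are no capacities.

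For $F\in\mathcal F$ with quantile function $\alpha(\cdot)$, let $\Lambda(t)=\int_0^t\alpha(\xi)\,d\xi$. Let $\Lambda_N$ be its linear interpolation at the multiples of $1/N$. We claim that, for large $N$,

$$\Lambda_N(t)\le(1+\varepsilon)\,\Lambda\big(\theta+(1-\theta)t\big)\qquad\forall t\in[0,1].\tag{6}$$

Choose $t_0\in(0,1)$ with $\Lambda(t_0)>0$. If $\underline\alpha>0$, take it so small that $t_0<1/2$ and $\alpha(2t_0)\le(1+\varepsilon)\alpha(0^+)$.

- For $t\ge t_0$, (6) follows from the uniform convergence of $\Lambda_N$ to $\Lambda$.
- For $t<t_0$ and $\underline\alpha>0$, we have $\Lambda_N(t)\le t\,\alpha(2t_0)\le(1+\varepsilon)\Lambda(t)$ once $1/N\le t_0$.
- For $t<t_0$ and $\underline\alpha=0$, we have $\Lambda_N(t)\le\Lambda(t+1/N)\le\Lambda(\theta+(1-\theta)t)$ once $1/N\le\theta(1-t_0)$.

Now take a sorted optimal allocation, and let $D_k(\xi)$ be the delay of customer $\xi$ in market $k$. In the sampled instance, give customer $\xi$ the path of customer $\theta+(1-\theta)\xi$. Traffic grows by a factor of at most $(1-\theta)^{-1}$, and delays by at most $(1-\theta)^{-r}$. The new allocation is feasible.

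The step function $D_k$ is nonincreasing, so it is a nonnegative combination of indicators of initial intervals. By (6),

$$\int_0^1\Lambda_N'(\xi)\,D_k\big(\theta+(1-\theta)\xi\big)\,d\xi\le(1+\varepsilon)\int_0^1\alpha_k(\xi)D_k(\xi)\,d\xi .$$

Since $\Lambda_N'$ is the sampled quantile function, the result follows. □

**Theorem 4.2.** *For each fixed $\gamma>\rho$, a feasible solution of $(P_S)$ within a factor $\gamma$ of the optimum can be found in polynomial time.*

*Proof.* Sampling preserves $\mathbb E[\omega]$ and keeps all values at least $\underline\alpha$. By Jensen's inequality, it does not decrease $\mathbb E[s]$. The conclusions of Lemma 4.1 therefore hold for the sampled instance, with the same $\rho$ and $\omega$. These are the only properties of the distributions used in Theorem 4.1. By Lemma 4.3, it suffices to minimize $U$ on the sampled instance to a small relative error.

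Use one flow variable for each arc, market and interval. The constraints are linear and rational. A solution can be decomposed into paths, and deleting cycles does not increase $U$. The interval means, $\rho$ and the unit of money are fixed constants. All coefficients of $U$ are nonnegative, so close rational approximations of these constants change $U$ by a uniformly small relative amount.

Replacing each $\Omega_a^p$ by $\Omega_a$ gives a linear program whose objective has the same zeros as $U$. If its value is zero, we are done. Otherwise its value is at least $2^{-\mathrm{poly}}$, where poly denotes a polynomial in the input length. Then $\min U\ge2^{-\mathrm{poly}}$ as well. Interpolate $y^p$ linearly at $0$ and along a geometric progression from $2^{-\mathrm{poly}}$ to $2^{\mathrm{poly}}$. This gives a linear program of polynomial size with any prescribed fixed relative error. □

## 5. HARDNESS OF THE SOCIAL COST MODEL

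We construct networks for which it is hard to distinguish two situations. In the first, customers with different values of time can be kept on separate congested arcs. In the second, whatever the traffic, a typical market has no path substantially faster than under uniform loading.

A *Label Cover* instance consists of a bipartite graph with sides $V$ and $V'$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_{vu}:\Sigma\to\Sigma'$ for each edge $vu$. A labeling gives a label $l_v\in\Sigma$ to each $v\in V$ and a label $l_u\in\Sigma'$ to each $u\in V'$. It satisfies the edge $vu$ if $\pi_{vu}(l_v)=l_u$. We use the following published result.

**Label Cover theorem** ([3,24], in the regular form of [13]). *For every $\eta>0$ there are alphabets $\Sigma,\Sigma'$ and integers $\Delta,\Delta'$ with the following property. Among instances with all degrees equal to $\Delta$ on $V$ and to $\Delta'$ on $V'$, it is NP-hard to distinguish* positive *instances, where some labeling satisfies every edge, from* negative *instances, where no labeling satisfies more than a fraction $\eta$ of the edges.*

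For a function $g$ and a finite set $X$, we write $g(X)$ for the mean of $g$ on $X$.

### 5.1. Construction of the network

Fix $n\ge2$ and write $[n]=\{1,\dots,n\}$. A *resource* is a pair $e=(u,y)$, with $u\in V'$ and $y\in[n]^{\Sigma'}$. Each $v\in V$ has $n|\Sigma|$ *routes*

$$X(v,l,j)=\{(u,y):u\text{ is adjacent to }v,\ y_{\pi_{vu}(l)}=j\},\qquad l\in\Sigma,\ j\in[n].$$

Routes with different indices are regarded as distinct. Every route has $\Delta n^{|\Sigma'|-1}$ resources, and every resource lies in $\Delta'|\Sigma|$ routes.

**Lemma 5.1.** *Let $\tau\in(0,1)$ and $\eta=\tau^3/n$. In a negative instance, every function $g$ from the resources to $[0,1]$ satisfies*

$$\operatorname*{avg}_{v\in V}\Big(\max_Xg(X)-\min_Xg(X)\Big)\le4\tau,$$

*where $X$ ranges over the routes of $v$.*

*Proof.* Let $y$ be uniform, and put $m_u=\mathbb E[g(u,y)]$ and $z_u(l,j)=\mathbb E[g(u,y)\mid y_l=j]-m_u$. The functions $y\mapsto z_u(l,y_l)$, for $l\in\Sigma'$, are projections of $g(u,\cdot)$ on mutually orthogonal subspaces. Hence

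$$\frac1n\sum_{l,j}z_u(l,j)^2\le1 .$$

Call $l$ *marked at $u$* if $\max_j|z_u(l,j)|>\tau$. At most $n/\tau^2$ labels are marked at each $u$.

Let $m_v$ be the average of $m_u$ over the neighbors of $v$. Choose a route $X(v,l_v,j_v)$ that maximizes $|g(X)-m_v|$. This maximum is at most $\tau+q_v$, where $q_v$ is the fraction of neighbors $u$ at which $\pi_{vu}(l_v)$ is marked.

Give $v$ the label $l_v$. Give each $u$ a uniformly random marked label, or any label if none is marked. The expected fraction of satisfied edges is at least $(\tau^2/n)\operatorname{avg}_vq_v$, so $\operatorname{avg}_vq_v\le\tau$. The difference between the maximum and the minimum at $v$ is at most $2(\tau+q_v)$, which proves the lemma. □

In a network, a customer could switch between routes wherever they meet. To prevent this, we replace each resource by many copies, connected according to the next lemma. Its second property excludes switching. Its first property ensures that Lemma 5.1 survives the copying.

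**Lemma 5.2.** *For all positive integers $\Theta,Z$ and all $\zeta>0$, there are a prime $Q>2Z$, an integer $I$ and elements $w_{t\nu}\in\mathbb Z_Q$, for $t\in[\Theta]$ and $\nu\in[I]$, such that:*

1. *$|\operatorname{avg}_\nu\chi(w_{t\nu})|\le\zeta$ for every $t$ and every nontrivial additive character $\chi$ of $\mathbb Z_Q$;*
2. *$\sum m_{t\nu}w_{t\nu}\ne0$ whenever the integers $m_{t\nu}$ satisfy $0<\sum|m_{t\nu}|\le2Z$.*

*Proof.* Take $I=\lceil\ln^2Q\rceil$ and choose the elements independently and uniformly. By Hoeffding's inequality, the first property fails with probability at most $4\Theta Qe^{-I\zeta^2/4}$. The second fails with probability at most $(2\Theta I+1)^{2Z}/Q$. Both bounds tend to zero as $Q\to\infty$. □

**Proposition 5.1.** *Fix $n\ge2$ and $\delta\in(0,1)$. For a suitable $\eta$, a Label Cover instance can be transformed in polynomial time into an acyclic network, a set $E$ of its arcs called* links, *a set $\mathcal O$ of origin–destination pairs, and an integer $L$. Every path of every pair contains exactly $L$ links, and the following hold.*

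1. *In a positive instance, $E$ splits into $n$ color classes of equal size. For each color, one can choose for every pair a path whose links all have that color, so that the chosen paths cover all links of that color equally often.*
2. *In a negative instance, every $g:E\to[0,1]$ satisfies*
$$\operatorname*{avg}_{o\in\mathcal O}\Big(\max_Pg(P)-\min_Pg(P)\Big)\le\delta,$$
*where $P$ ranges over the paths of $o$, and $g(P)$ is the mean of $g$ over the links of $P$.*

*Proof.* Take $\tau=\delta/8$ and $\eta=\tau^3/n$. Choose $\zeta>0$ with $2n|\Sigma|\sqrt{2\zeta}\le\delta/2$, and an integer $H\ge1/\zeta$.

Give each resource an integer level $\lambda(e)\ge0$, so that resources on a common route have different levels. Give each route a tag $t(X)\in[\Theta]$, so that routes sharing a resource have different tags. Greedy coloring does both with numbers of levels and tags bounded independently of the instance. For $i\in[H]$, define the *height* $\operatorname{ht}(e,i)=H\lambda(e)+i$, and let $Z$ be a constant bound on the heights. Apply Lemma 5.2, whose output is then of constant size.

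*The network.* The links are disjoint arcs $(e,i,z)$, where $e$ is a resource, $i\in[H]$ and $z\in\mathbb Z_Q$. We call $z$ the *position* of the link. The pairs are indexed by $(v,\nu,z)\in V\times[I]\times\mathbb Z_Q$, and each has its own origin and destination. Its origin has height $0$ and position $z$.

For each route $X$ of $v$, the pair $(v,\nu,z)$ has a *canonical path*. It visits the links

$$\big(e,\ i,\ z+\operatorname{ht}(e,i)\,w_{t(X)\nu}\big),\qquad e\in X,\ i\in[H],$$

in increasing order of height. New arcs, called *connectors*, join the origin to the first link, each link to the next, and the last link to the destination. They are given the index $(t(X),\nu)$. The network is acyclic and has linear size. Each canonical path has $L=H\Delta n^{|\Sigma'|-1}$ links.

*Every path of a pair is canonical.* Consider any path of the pair $(v,\nu,z)$. Its final connector belongs to a canonical path of that pair, say for the route $X$. Its last link therefore has some height $m\le Z$ and position $z+mw_{t(X)\nu}$.

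Each earlier connector raises the height by a positive integer $m_j$ and shifts the position by $m_jw_j$, where $w_j$ is the element given by its index. Hence

$$\sum_jm_j=m,\qquad\sum_jm_jw_j=m\,w_{t(X)\nu}.$$

By Lemma 5.2(2), every connector on the path has index $(t(X),\nu)$.

Two successive connectors meet the same link. Their routes share a resource and have the same tag, so they are the same route. The position of the link then determines the starting position. Thus all the connectors belong to one canonical path.

*Positive instances.* Take a labeling that satisfies every edge. Give the link $((u,y),i,z)$ the color $y_{l_u}$. For color $j$, the pair $(v,\nu,z)$ uses the canonical path of $X(v,l_v,j)$. All its links have color $j$. Each link of that color is covered exactly $\Delta'I$ times, once for each neighbor of $u$ and each $\nu$.

*Negative instances.* Given $g$, put $\bar g(e)=\operatorname{avg}_{i,z}g(e,i,z)$. Fix a route $X$ and a resource $e\in X$. Let $g_i$ be the function $g(e,i,\cdot)$ minus its mean. For uniform $(\nu,z)$, define

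$$Y_i=g_i\big(z+\operatorname{ht}(e,i)\,w_{t(X)\nu}\big).$$

We have $\mathbb E[Y_i^2]\le1$. For $i\ne i'$, Fourier expansion gives

$$\mathbb E[Y_iY_{i'}]=\sum_{\chi\ne1}\hat g_i(\chi)\,\overline{\hat g_{i'}(\chi)}\ \operatorname*{avg}_\nu\chi\big((i-i')w_{t(X)\nu}\big).$$

Since $i-i'\ne0$ in $\mathbb Z_Q$, Lemma 5.2(1), the Cauchy–Schwarz inequality and Parseval's identity bound this by $\zeta$. It follows that $\mathbb E[(\operatorname{avg}_iY_i)^2]\le1/H+\zeta\le2\zeta$.

Averaging over $e\in X$, we find that the canonical path $P$ of $X$ satisfies $\mathbb E|g(P)-\bar g(X)|\le\sqrt{2\zeta}$. Sum this error over the $n|\Sigma|$ routes of $v$, and apply Lemma 5.1 to $\bar g$. The average in the statement is at most $4\tau+2n|\Sigma|\sqrt{2\zeta}\le\delta$. □

### 5.2. The cost gap

Give each link the delay $x^r$ and each connector zero delay. These arcs have no costs or capacities. Put $d_0=|E|/(L|\mathcal O|)$. If every pair sends $d_0$, the mean traffic on a link is $1$.

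**Lemma 5.3.** *Let $G$ have finite positive mean, and let $\varepsilon>0$. There is an $n$, depending only on $G$, $r$ and $\varepsilon$, with the following property. In a positive instance where each pair has demand $d_0$ and distribution $G$, some allocation costs at most*

$$(1+\varepsilon)\big(\mathbb E_G[\alpha^{1/p}]\big)^p\,|E| .$$

*Proof.* Write $s=\alpha^{1/p}$. For small $t>0$, let $\hat s=\min\{1/t,\ t\lfloor1+s/t\rfloor\}$. This variable takes finitely many positive values $s_j$, with probabilities $m_j>0$. Since $\hat s\ge s$ whenever $s\le1/t$,

$$\mathbb E[\hat s]\le\mathbb E[s]+t,\qquad\mathbb E[s^p/\hat s^r]\le\mathbb E[s]+t^r\,\mathbb E[\alpha].$$

Reserve a fraction $\lambda_j$ of the colors for the customers with $\hat s=s_j$, and spread these customers evenly over the chosen paths of those colors. Their links carry traffic $m_j/\lambda_j$. The cost divided by $|E|$ is thus

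$$\sum_j\mathbb E[\alpha;\ \hat s=s_j]\,(m_j/\lambda_j)^r .$$

As $n\to\infty$, we can let $\lambda_j\to m_js_j/\mathbb E[\hat s]$. The sum then tends to $(\mathbb E[\hat s])^r\,\mathbb E[s^p/\hat s^r]$. Taking $t$ small and then $n$ large proves the lemma. □

**Lemma 5.4.** *In a negative instance, suppose that each pair $o$ sends $q_od_0$ through the network, with $\operatorname{avg}_o\min(q_o,1)\ge1-\delta$. Then there are numbers $\mu_o\in[0,p]$, with $\operatorname{avg}_o\mu_o\ge1-2p\delta$, such that every path of $o$ has delay at least $L\mu_o$.*

*Proof.* Removing traffic only lowers delays, so we may assume $q_o\le1$. For each link $a$, let $g_a=\min(x_a^r,p)$, and put $\mu_o=\min_Pg(P)$.

For all $x\ge0$ we have $x\min(x^r,p)\ge px-r$. Therefore

$$\operatorname*{avg}_o\max_Pg(P)\ \ge\ \operatorname*{avg}_{a\in E}x_ag_a\ \ge\ p(1-\delta)-r=1-p\delta .$$

Proposition 5.1(2), applied to $g/p$, completes the proof. □

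**Theorem 5.1.** *Problem $(P_S)$ has threshold $\rho_{\rm u}(\mathcal F)$ without capacities and threshold $\rho_{\rm c}(\mathcal F)$ with capacities. The hardness holds on acyclic networks with $\kappa_a=b_a=0$ and $h_a\in\{0,1\}$.*

*Proof.* Theorem 4.2 gives the algorithms. It remains to prove hardness for a factor $\gamma$ below the stated threshold.

*Without capacities.* Choose a mixture $G$ of $\mathcal F$ with rational weights and $\rho(G)>\gamma$. On every pair, place one market for each component of $G$, with demand $d_0$ times its weight.

In a positive instance, Lemma 5.3 bounds the optimum by

$$(1+\varepsilon)\big(\mathbb E_G[\alpha^{1/p}]\big)^p\,|E|.\tag{7}$$

In a negative instance, Lemma 5.4 shows that every allocation costs at least

$$(1-2p\delta)\,\mathbb E_G[\alpha]\,|E|.\tag{8}$$

For small $\varepsilon$ and $\delta$, the ratio of (8) to (7) exceeds $\gamma$.

*With capacities.* Choose $G=(1-\lambda)G_1+\lambda\delta_{\underline\alpha}$ with $\rho(G)>\gamma$. Here $G_1\in\operatorname{conv}\mathcal F$, $0<\lambda<1$, and all weights are rational. Represent the part $(1-\lambda)G_1$ as before.

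To represent the point mass, take $F\in\mathcal F$ whose support starts at $\underline\alpha$, and a small rational $\theta>0$. On each pair, add a market with distribution $F$ and demand $\lambda d_0/\theta$. Give it a reserved arc with zero cost, zero delay and capacity $\lambda d_0(1/\theta-1)$.

At least $\lambda d_0$ of this market must use the links, and all its customers have $\alpha\ge\underline\alpha$. On each pair, the customers outside the reserved arc thus have mass at least $d_0$ and total value of time at least $d_0\mathbb E_G[\alpha]$. So (8) still holds in negative instances.

In positive instances, send the lowest fraction $\theta$ of the new market through the links and the rest through the reserved arc. The customers on the links then have a distribution $G_\theta$, and $\mathbb E_{G_\theta}[\alpha^{1/p}]\to\mathbb E_G[\alpha^{1/p}]$ as $\theta\to0$. For small $\theta$, Lemma 5.3 applied to $G_\theta$ and $\varepsilon/2$ gives (7). □

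**Remark 5.1.** For a single distribution, $1-1/\rho(F)$ is Atkinson's index of inequality [4], with parameter $r/(r+1)$. Bounds (7) and (8) interpret it as the fraction of the cost saved by separating the customers completely instead of pooling them.

**Remark 5.2.** Suppose that finite segmentations with values in a fixed interval $[1,\Gamma]$, with $\Gamma$ rational, are part of the input. The threshold is then $\rho_{\rm u}(\{\delta_1,\delta_\Gamma\})$, with or without capacities. Indeed, Lemma 4.1 gives $\omega\le s$ at both endpoints, hence on the whole interval by convexity, and no sampling is needed. For $r=1$ the threshold is the Kantorovich constant $(1+\sqrt\Gamma)^2/(4\sqrt\Gamma)$.

## 6. STUDY OF THE REVENUE MODEL

We now work in either setting of Section 3.2, and assume that the distributions are regular.

For $t$ in the interior of the support, integration gives $\mathbb E[\psi\mid\alpha>t]=t$ against a free competitor, and $\mathbb E[\psi\mid\alpha<t]=t$ against a premium competitor. It follows that $F^\psi$ is well defined, has a finite positive mean, and is not a point mass. By definition it has no atom at zero.

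The *virtual instance* is the instance of $(P_S)$ with demands $d_k^+$, distributions $F_k^\psi$, and the competing offers as reserved arcs. By regularity, the order of its customers agrees with their order by $\alpha$.

**Proposition 6.1.** *An outcome with revenue $R$ yields a feasible allocation of the virtual instance with cost at most $R^0-R$. Conversely, a feasible allocation with cost $C$ yields an outcome with revenue at least $R^0-C$.*

*Proof.* We compute for one market, per unit of its demand $d_k$. In an outcome, the minimum apparent price $\Pi(\alpha)$ is concave and piecewise linear. Its derivative is, almost everywhere, the delay $D(\alpha)$ of the chosen offer. Let $K(\alpha)$ be the mean unit cost of the offers used by customer $\alpha$, counting $T^c$ for the competitor. This customer contributes $\Pi-\alpha D-K$ to the revenue.

*Premium competitor.* Let $\bar\alpha$ be the top of the support. Integration by parts gives

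$$R=\Pi(\bar\alpha)-\mathbb E[\psi D+K].\tag{9}$$

Since $\Pi(\bar\alpha)\le T^c$, the first claim follows.

For the converse, sort the allocation and use (1), with the constant chosen so that $\Pi(\bar\alpha)=T^c$. Delays are nonnegative, so $\Pi\le T^c$ and nobody strictly prefers the competitor. If a customer is assigned to the competitor, then $D=0$ from that customer upward. Hence $\Pi=T^c$ there, as required. This is an outcome, and (9) gives its revenue.

*Free competitor.* Put $u=\alpha D^c-\Pi\ge0$ and $y=u'=D^c-D$. A customer contributes $\alpha y-u-K$, which is nonpositive when $y\le0$. Since $y$ is nondecreasing, the customers with $y>0$ form an upper interval. Integrating by parts on this interval, and using $u\ge0$ at its lower end, gives

$$R\le\mathbb E[\psi y-K;\ y>0]\le\mathbb E[\psi y-K;\ y>0,\ \psi>0].$$

In the virtual instance, keep the customers with $y>0$ on their paths and send the others to the competitor. Traffic on the operator's arcs does not increase. The cost is at most

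$$D^c\,\mathbb E[\psi;\ \psi>0]-\mathbb E[\psi y-K;\ y>0,\ \psi>0]\le R^0-R .$$

For the converse, first move to the competitor every customer whose delay exceeds $D^c$, and then sort. Neither step increases the cost. Assign the customers with $\psi\le0$ to the competitor as well. Now $y$ is nonnegative and nondecreasing.

Use (1), with the constant chosen so that $u=0$ at the bottom of the support. Then $u\ge0$ everywhere, and $u=0$ for the customers assigned to the competitor. This is an outcome. Its revenue is $\mathbb E[\psi y-K]$, which equals $R^0$ minus the cost of the modified allocation. □

**Theorem 6.1.** *In either setting of Section 3.2, suppose that every $F\in\mathcal F$ is regular. Then $(P_R)$ has threshold $\rho_{\rm u}(\mathcal F^\psi)>1$ without capacities and threshold $\rho_{\rm c}(\mathcal F^\psi)$ with capacities. Moreover, approximating the optimal revenue within some constant factor greater than $1$ is NP-hard, even without capacities.*

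*Proof.* The algorithms follow from Proposition 6.1 and Theorem 4.2. We have $\rho_{\rm u}(\mathcal F^\psi)>1$ because $F^\psi$ is not a point mass.

For hardness, take the instances of Theorem 5.1 for the family $\mathcal F^\psi$, built from a mixture $G$ with mean $m$. Add a competing offer to every market, with $T^c=AL$ in the premium setting and $D^c=AL$ in the free setting. Here $A$ is a large constant. The result is the virtual instance of a pricing instance, and (7) still holds in positive instances.

In a negative instance, consider an allocation of cost at most $m|E|$. Measure masses in units of $d_0|\mathcal O|=|E|/L$. The customers who use the competitor have mass at most $m/A$ in the premium setting. In the free setting, their total virtual value is at most $m/A$.

In these units, the virtual values of the whole population are described by a fixed finite measure on $(0,\infty)$ with finite first moment. Mass and total virtual value are therefore finite, mutually absolutely continuous measures. For $A$ large enough, independently of the instance, the competitor's customers have both mass and total virtual value at most $\delta$.

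Lemma 5.4 now applies. Since $\mu_o\le p$, the allocation costs at least

$$\big((1-2p\delta)m-p\delta\big)|E| .$$

For small $\varepsilon$ and $\delta$, this gives the same gap as in Theorem 5.1. Proposition 6.1 transfers it to $(P_R)$.

Finally, $R^0$ is a constant multiple of $|E|$, and it exceeds $m|E|$ when $A$ is large. The bounds on the optimal loss in the two cases differ by a positive constant times $|E|$. The optimal revenues are therefore separated by a constant factor. □

## 7. WEIBULL DISTRIBUTION CASE STUDY

Suppose that all markets have the same Weibull distribution, with shape $\beta$. The scale cancels in $\rho$, and Theorem 5.1 gives the following.

**Corollary 7.1.** *Without capacities, the threshold of $(P_S)$ is*

$$\frac{\Gamma(1+1/\beta)}{\Gamma\big(1+1/(p\beta)\big)^p},$$

*where $\Gamma$ is Euler's function. With capacities, approximation within any constant factor is NP-hard.*

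Table 1 gives the values for three of the shapes considered in [6].

TABLE 1. Thresholds of $(P_S)$ for a common Weibull distribution.

| Shape $\beta$ | $r=1$, no capacities | $r=4$, no capacities | Any $r\ge1$, with capacities |
|---|---|---|---|
| 1 | $4/\pi\approx1.273$ | 1.532 | $\infty$ |
| 2 | 1.079 | 1.137 | $\infty$ |
| 5 | 1.014 | 1.024 | $\infty$ |

Capacities alone give a linear problem, and congestion alone gives a small threshold. Their combination is much harder. As the proof of Theorem 5.1 shows, a capacity can isolate the customers who care least about delay, and these customers can then congest the arcs that the others need.

For revenue against a free competitor, the Weibull distribution is regular when $\beta\ge1$, because $(1-F)/\phi$ is nonincreasing. Its virtual value is continuous and is negative near $\alpha=0$, so the support of $F^\psi$ starts at zero. With capacities, every constant factor for the revenue loss is therefore NP-hard. For $\beta=1$, $F^\psi$ is again exponential. Without capacities and with affine delays, the threshold for the revenue loss is then $4/\pi$.

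## 8. CONCLUSION

For delays $b+hx^r$ and any fixed finite family of distributions of the value of time with finite positive means, we have determined the approximation threshold of the social cost, both with and without capacities. When the threshold is finite, it is attained by a convex multicommodity flow problem, and the resulting allocation can be supported by path tariffs. For regular distributions and a free or premium competitor, the same analysis gives the threshold for the revenue loss.

Several questions remain. For the revenue itself, we have excluded an approximation scheme unless P = NP, but have not found the best factor. The revenue results do not cover a competitor with both a positive tariff and a positive delay. The lower bounds use many origin–destination pairs, and the threshold for a single pair may be smaller.
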